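# The Nash Margin: Implicit Bias of Probabilistic Risk-averse Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse robust learning minimises a risk measure of the loss under random input perturbations. The entropic value-at-risk (EVaR) has been proposed for this purpose in place of the conditional value-at-risk (CVaR). We ask whether this choice changes which classifier is learned, and show that it does even as the noise vanishes. For linear classification of separable data with logistic loss and Gaussian noise, the mean and CVaR select the maximum-margin classifier. EVaR, at every risk level in $(0,1)$, selects the maximiser of the *product of the minimum margin and the harmonic mean margin*. This is the Nash bargaining solution between the support vector machine and distance-weighted discrimination. It keeps at least half of the optimal value of each margin, and one half is sharp. Its expected test error is minimax optimal under both a hard margin and a bounded expected inverse margin, which is true of neither of those two classifiers. On some distributions, CVaR training has error tending to one while EVaR training has error tending to zero. We also identify the limit for every coherent risk measure that has a tail index, and for homogeneous neural networks.

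## 1 Introduction

When many classifiers fit the training data, the training objective determines which one is returned. For the logistic loss the answer has proved very stable. Vanishing regularisation [Rosset *et al.*, 2003], gradient descent [Soudry *et al.*, 2018] and adversarial training [Li *et al.*, 2020] all maximise a minimum margin.

Zhang *et al.* [2024] introduced PRASS, which minimises the EVaR of the loss over a perturbation distribution chosen from a Gaussian family. They prefer EVaR to the CVaR used by Robey *et al.* [2022] because it depends on the whole loss distribution. This raises a question: *which classifier does the EVaR objective select?*

There are two reasons to expect the usual answer for small noise. Firstly, EVaR lies between the mean and the worst case, and both extremes are associated with margin maximisation. Secondly, Gaussian noise of scale $\sigma$ crosses a boundary at distance $r$ with probability about $e^{-r^2/2\sigma^2}$, so the closest points appear to outweigh all others.

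This expectation is wrong. EVaR weights a rare event of probability $p$ in proportion to $1/\ln(1/p)$. This turns the Gaussian tail into a power law, and every training point keeps an influence in the limit.

Our contributions are as follows. **(C1)** We determine the small-noise limit of risk-averse linear classification in terms of one tail index of the risk measure. For EVaR the limit is a parameter-free rule that we call the *Nash-margin classifier* (Theorem 1). **(C2)** We prove a dimension-free leave-one-out bound for this rule, with no logarithmic factors, which is optimal on two distribution classes at once (Theorem 2). The known limits for exponential and reciprocal loss tails are each suboptimal on one of these classes (Theorem 4). **(C3)** We extend the limit theorem to multiclass homogeneous networks and truncated noise (Theorem 3).

## 2 Related Work

**Probability-based Robust Learning.** Relaxations of the adversarial loss have been built from CVaR [Robey *et al.*, 2022] and EVaR [Zhang *et al.*, 2024]. Raman *et al.* [2023] study the proper learnability of such relaxations, and Bungert *et al.* [2023] study their geometry. EVaR is due to Ahmadi-Javid [2012], and Delbaen [2015] analyses its value on indicators. To our knowledge, the separator selected by EVaR training has not been identified.

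**Implicit Bias.** The closest work is that of Ji *et al.* [2020]. For a fixed convex loss, they show that exponential tails give the maximum-margin direction. They also show that a tail $t^{-b}$ can give margin $\Theta(N^{-1/(b+1)})$ on $N$ points whose maximum margin is constant, and they ask about the consequences for sample complexity. Wang *et al.* [2022] prove an advantage for importance-weighted polynomial tails under distribution shift. Wei *et al.* [2019] show that weak regularisation maximises the margin of homogeneous networks. Our limit proofs follow the comparison strategy of that paper and of Rosset *et al.* [2003].

**Margin Classifiers.** Distance-weighted discrimination (DWD) maximises the harmonic mean margin [Marron *et al.*, 2007]. Qiao and Zhang [2015] combine it with the support vector machine (SVM) through tuning parameters. Bounding leave-one-out errors by dual coefficients is a classical method for the SVM [Vapnik and Chapelle, 2000], and we adapt it to an objective that is not a sum over examples. The two rates in Corollary 1 also follow from perceptron mistake bounds [Freund and Schapire, 1999], for a predictor that need not fit the sample.

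Our setting differs in that an exponential tail and a polynomial tail act together, and both survive in the limit. The resulting separator attains both rates and a constant fraction of the maximum margin, without tuning.

## 3 Preliminaries

**Supervised Learning.** The sample is $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,N$. We write $\|\cdot\|$ for the Euclidean norm and $g$ for a standard normal variable. The logistic loss $\ell(t)=\ln(1+e^{-t})$ satisfies

$$(-t)_+\le \ell(t)\le\min\{e^{-t},\ \ln2+(-t)_+\},\qquad \ell(t)\ge \tfrac12e^{-t}\ \text{ for } t\ge0. \tag{1}$$

**Risk Measures.**

**Definition 1.** A *coherent risk measure* is a real-valued functional $\mathcal R$ on sub-Gaussian random variables that is monotone, subadditive and positively homogeneous, with $\mathcal R(X+c)=\mathcal R(X)+c$. We also require that it depend only on the law of $X$ and that $\mathcal R(X)\ge\mathbb EX$.

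Fix a risk level $\gamma\in(0,1)$ and put $\rho=\ln(1/\gamma)$. Standard examples are the mean,

$$\mathrm{CVaR}_\gamma(X)=\inf_t\Big\{t+\frac{\mathbb E(X-t)_+}{\gamma}\Big\},\qquad \mathrm{EVaR}_\gamma(X)=\inf_{\zeta>0}\frac{\rho+\ln\mathbb Ee^{\zeta X}}{\zeta}.$$

**Risk-averse Robust Learning.** For a noise level $\sigma>0$ and a search radius $\epsilon\ge0$, the objective is

$$F_\sigma(w)=\frac1N\sum_{i=1}^N\ \sup_{\|\mu\|_\infty\le\epsilon,\ 0\preceq\Sigma\preceq\sigma^2I}\ \mathcal R_{\delta\sim\mathcal N(\mu,\Sigma)}\big[\ell(y_i\langle w,x_i+\delta\rangle)\big]. \tag{2}$$

For EVaR, this is Eq. 10 of Zhang *et al.* [2024] with a linear model and untruncated Gaussians. When $\epsilon=0$ it reduces to training with $\mathcal N(0,\sigma^2I)$ noise. Section 4.3 treats truncation of this noise.

**Margins.** For $0<q<\infty$ put

$$r_i(w)=y_i\langle w,x_i\rangle-\epsilon\|w\|_1,\qquad m(w)=\min_ir_i(w),\qquad H_q(w)=\Big(\frac1N\sum_ir_i(w)^{-q}\Big)^{-1/q},$$

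and let $H=H_1$. We assume separability, meaning that the convex cone $\{m>0\}$ is nonempty. All margin maximisations are over the part of this cone in the unit ball.

On the cone, $m$, $H_q$ and their weighted geometric means are concave and positively homogeneous, and they vanish at its boundary. Each has exactly one maximiser, because maximisers have norm one and the midpoint of two distinct ones would have smaller norm. We write $u_{\rm SVM}$ and $u_{\rm DWD}$ for the maximisers of $m$ and $H$, and $m^*$ and $H^*$ for the maximum values.

**Definition 2.** Let $u_q$ be the maximiser of $m\cdot H_q^{\,q}$, and set $u_0=u_\infty=u_{\rm SVM}$. The *Nash-margin classifier* is

$$\hat u=u_1=\arg\max_{\|u\|\le1}\ m(u)\,H(u).$$

This is the bargaining solution of Nash [1950] for two parties with utilities $m$ and $H$.

## 4 Methodology

We first identify the limit of Eq. 2, then analyse its generalisation, and then pass to networks. All proofs are in the appendices.

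### 4.1 The Small-noise Limit of Risk-averse Learning

The relevant property of a risk measure is what it charges for a distant boundary.

**Definition 3.** Let $\psi(a)=\mathcal R((g-a)_+)$, which is positive and non-increasing. We say that $\mathcal R$ has *tail index* $q\in[0,\infty]$ if $\psi(ca)/\psi(a)\to c^{-q}$ as $a\to\infty$ for every $c>1$. Here $c^{-\infty}=0$.

To compute the index of EVaR, let $\Delta\subseteq\mathbb R^d$ be an open set containing $0$, and let $\delta_\sigma$ be $\mathcal N(0,\sigma^2I)$ conditioned on $\Delta$. For $G:\Delta\to[0,\infty)$ define

$$\kappa(G)=\sup_{\delta\in\Delta\setminus\{0\}}\frac{2G(\delta)}{\|\delta\|^2}.$$

Similar growth constants occur in Wasserstein robust optimisation [Gao and Kleywegt, 2023].

**Lemma 1.** *Let $G$ and $G_\sigma$ be non-negative measurable functions of at most linear growth, and let $\sigma\to0$.*

*(a) If $G$ vanishes near $0$, then $\limsup\sigma^{-2}\,\mathrm{EVaR}_\gamma(G(\delta_\sigma))\le\rho\,\kappa(G)$.*

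*(b) If $G$ is continuous and $G_\sigma\to G$ locally uniformly, then $\liminf\sigma^{-2}\,\mathrm{EVaR}_\gamma(G_\sigma(\delta_\sigma))\ge\rho\,\kappa(G)$.*

**Proposition 1.** *EVaR has $\psi(a)\sim\rho/(2a)$, and hence tail index $1$. The mean and CVaR have tail index $\infty$. Every $q\in(0,\infty)$ is the tail index of some coherent risk measure.*

**Theorem 1.** *Let $\mathcal R$ have tail index $q\in[0,\infty]$. Then $F_\sigma$ attains its minimum for every $\sigma>0$, and any choice of minimisers satisfies*

$$w_\sigma/\|w_\sigma\|\longrightarrow u_q\qquad(\sigma\to0).$$

*In particular, the mean and CVaR select $u_{\rm SVM}$. For every $\gamma\in(0,1)$, EVaR selects $\hat u$, and*

$$\min_wF_\sigma(w)\sim\frac{\sigma^2\ln(1/\sigma)\,\ln(1/\gamma)}{m(\hat u)\,H(\hat u)}.$$

Informally, at $w=su$ with $\|u\|=1$, the EVaR objective behaves like

$$e^{-s\,m(u)}+\frac{\rho\sigma^2s}{2H(u)}.$$

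The first term is the clean loss, and it forces $s\approx2\ln(1/\sigma)/m(u)$. The second is the charge for rare confident errors. At this value of $s$ it is proportional to $1/(mH)$. The risk level only multiplies this cost, so it has no effect on the limiting direction.

The resulting compromise loses at most a constant factor on either side.

**Proposition 2.** *For $0<q<\infty$,*

$$m(u_q)\ge\frac{m^*}{1+q},\qquad H_q(u_q)\ge\frac{q}{1+q}\max_{\|u\|\le1}H_q(u).$$

*In particular, $m(\hat u)\ge m^*/2$ and $H(\hat u)\ge H^*/2$. Neither constant $1/2$ can be improved, even for $d=2$ and $\epsilon=0$.*

For a simple example, take one positive point at $(0,N^{-1/2})$ and $N-1$ positive points at $(1,0)$. As $N\to\infty$, the SVM direction tends to $(0,1)$, the DWD direction tends to $(1,0)$, and $\hat u$ tends to their bisector.

### 4.2 Theoretical Generalisation Analysis

Here and in Section 5 we take $\epsilon=0$ and $\|x\|\le1$. We write $\mathrm{err}(u)=\mathbb P(y\langle u,x\rangle\le0)$.

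**Theorem 2.** *For a separable sample of size $N\ge2$, let $\hat u^{(i)}$ be the Nash-margin classifier trained without example $i$. Then*

$$\#\{i:\ y_i\langle\hat u^{(i)},x_i\rangle\le0\}\ \le\ \min\Big\{\frac{8}{(m^*)^2},\ 2\Big(\frac N{H^*}\Big)^{2/3}\Big\}.$$

Consider two classes of distributions, in arbitrary dimension:

- $\mathfrak D_{\rm hard}(\nu)$: some unit vector $v$ has $y\langle v,x\rangle\ge\nu$ almost surely.
- $\mathfrak D_{\rm inv}(A)$: some unit vector $v$ has $y\langle v,x\rangle>0$ almost surely and $\mathbb E[1/(y\langle v,x\rangle)]\le A$.

The second class allows points arbitrarily close to the boundary, provided they are rare.

**Corollary 1.** *When trained on $N$ i.i.d. examples, the Nash-margin classifier satisfies*

$$\mathbb E\,\mathrm{err}(\hat u)\le\frac{8}{\nu^2(N+1)}\ \text{ on }\mathfrak D_{\rm hard}(\nu),\qquad \mathbb E\,\mathrm{err}(\hat u)\le2\Big(\frac{A^2}{N+1}\Big)^{1/3}\ \text{ on }\mathfrak D_{\rm inv}(A).$$

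*Conversely, let $N^{-1/2}\le\nu\le1/2$ and $3\le A\le\sqrt N$. Every learning rule has worst-case expected error at least $1/(32\nu^2N)$ on the first class and at least $(A^2/N)^{1/3}/32$ on the second.*

### 4.3 Generalising to Homogeneous Networks and Truncated Noise

Let $f_\theta:\mathbb R^d\to\mathbb R^K$ be a model with finitely many parameters, such that $f_{c\theta}=c^Lf_\theta$ for some $L>0$ and all $c\ge0$. Assume that, for $\|\theta\|,\|\theta'\|\le1$,

$$\|f_\theta(x)-f_{\theta'}(x')\|_\infty\le C\big(\|x-x'\|+(1+\|x\|)\|\theta-\theta'\|\big). \tag{3}$$

ReLU networks with biases only in the first layer satisfy these conditions. Define

$$M_\theta(x,y)=f_\theta(x)_y-\max_{k\ne y}f_\theta(x)_k,\qquad m(\theta)=\min_iM_\theta(x_i,y_i),$$

$$G_{\theta,i}(\delta)=\big(-M_\theta(x_i+\delta,y_i)\big)_+,\qquad\bar\kappa(\theta)=\frac1N\sum_i\kappa(G_{\theta,i}).$$

With cross-entropy loss $\mathcal L$, the truncated noise $\delta_\sigma$, and a weight penalty $\lambda\ge0$, consider

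$$F^{\rm net}_\sigma(\theta)=\frac1N\sum_i\mathrm{EVaR}_\gamma\big[\mathcal L(f_\theta(x_i+\delta_\sigma),y_i)\big]+\lambda\sigma^2\|\theta\|^L.$$

**Theorem 3.** *Suppose that $m(\theta)>0$ for some $\theta$, and that $\lambda+\rho\bar\kappa>0$ on the unit sphere (which is automatic if $\lambda>0$). Then $F^{\rm net}_\sigma$ attains its minimum. As $\sigma\to0$, every limit point of its normalised minimisers maximises*

$$\frac{m(\theta)}{\lambda+\rho\,\bar\kappa(\theta)}\quad\text{over }\|\theta\|=1.$$

*With $\lambda>0$ and CVaR or the mean in place of EVaR, every limit point maximises $m(\theta)$.*

Thus EVaR penalises a confident misclassification anywhere in $\Delta$, with a discount that is only quadratic in its distance from the input. For linear models, the decisive perturbation is the reflection of the input in the decision boundary.

**Corollary 2.** *Take a binary linear model with $\epsilon=\lambda=0$. Suppose that $x_i+\Delta$ contains the reflection of $x_i$ in the hyperplane $\hat u^\perp$, for every $i$. Then the normalised EVaR minimisers under truncated noise converge to $\hat u$.*

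## 5 Comparison with Baselines

We compare $\hat u$ with the two known limits on explicit distributions. Training and test data have the same law, and there is no label noise.

**Theorem 4.** *Let $N\ge2$.*

*(a) For $1\le k\le N/2$ there is a finitely supported distribution in $\mathfrak D_{\rm inv}\big(\sqrt{20}\,(1+2k)\big)$ with*

$$\mathbb E\,\mathrm{err}(u_{\rm SVM})\ge1-2e^{-k}-\frac{2k+1}{N}.$$

*(b) There is a finitely supported distribution in $\mathfrak D_{\rm hard}(1/\sqrt{20})$ with $\mathbb E\,\mathrm{err}(u_{\rm DWD})\ge N^{-2/3}/64$.*

Taking $k=\ln N$ in (a), the SVM has expected error $1-O(\ln N/N)$. By Corollary 1, $\hat u$ has expected error $O((\ln^2N/N)^{1/3})$ on the same distribution.

The errors exhibited in the proof have strictly negative margin, and the support is finite. By Theorem 1, these two bounds therefore hold for the actual CVaR and EVaR minimisers of Eq. 2 at all sufficiently small $\sigma>0$.

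| Classifier | Selected by | Fraction of $m^*$ kept | Error on $\mathfrak D_{\rm hard}(1/\sqrt{20})$ | Error on $\mathfrak D_{\rm inv}(23)$ |
|---|---|---|---|---|
| SVM | mean, CVaR | $1$ | $\Theta(1/N)$ | $\Theta(1)$ |
| DWD | loss with tail $1/t$ | can be $O(N^{-1/2})$ | $\Omega(N^{-2/3})$ | not studied here |
| **Nash margin** | **EVaR** | $\ge1/2$ | $\Theta(1/N)$ | $\Theta(N^{-1/3})$ |

Table 1: Worst-case margins and expected errors. The SVM rate under a hard margin is classical. The DWD margin entry is from Ji *et al.* [2020].

## 6 Conclusion

The choice of risk measure changes the learned classifier even when the perturbations vanish. For linear models, a tail index determines the limit. EVaR selects the Nash bargaining solution between the minimum and harmonic mean margins, and this separator is minimax optimal on two classes for which neither SVM nor DWD alone suffices.

Our results concern global minimisers of the exact objective, with the sample fixed as $\sigma\to0$. The effect comes from exponentially rare perturbations, which plain Monte Carlo with a modest budget will miss. We therefore do not claim to explain the experiments of Zhang *et al.* [2024]. For linear models no sampling is needed: Eq. 2 involves only one-dimensional integrals, and $\hat u$ solves a strongly convex problem (Appendix B.1).

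## A Proofs for Section 4.1

### A.1 Proof of Lemma 1

Let $\mathbf g\sim\mathcal N(0,I_d)$.

**(a)** Suppose $G=0$ on $\{\|\delta\|<\eta\}$. By linear growth, $\kappa=\kappa(G)$ is finite. Fix $\kappa'>\kappa$ and take $\zeta=1/(\kappa'\sigma^2)$. Dominated convergence gives

$$\mathbb Ee^{\zeta G(\delta_\sigma)}\le1+\frac{\mathbb E\big[e^{(\kappa/\kappa')\|\mathbf g\|^2/2}\,\mathbf 1\{\|\mathbf g\|\ge\eta/\sigma\}\big]}{\mathbb P(\sigma\mathbf g\in\Delta)}\longrightarrow1.$$

Hence the EVaR is at most $\kappa'\sigma^2(\rho+o(1))$. Let $\kappa'\downarrow\kappa$.

**(b)** First, if $X\ge0$ and $\mathbb P(X\ge c)\ge e^{-I}$ with $c>0$ and $I\ge\rho$, then

$$\mathrm{EVaR}_\gamma(X)\ge\inf_{\zeta>0}\frac{\rho+(\zeta c-I)_+}{\zeta}=\frac{c\rho}{I}. \tag{4}$$

Indeed, the quotient decreases up to $\zeta=I/c$ and is non-decreasing afterwards.

Now fix $v\in\Delta\setminus\{0\}$ and $0<c<G(v)$. If there is no such pair, then $\kappa(G)=0$ and the claim is trivial. There is a ball $B(v,\eta)\subseteq\Delta$ on which $G_\sigma\ge c$ for all small $\sigma$. Pairing the Gaussian densities at $v+t$ and $v-t$, and using $\cosh\ge1$, gives

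$$\mathbb P(\delta_\sigma\in B(v,\eta))\ge e^{-\|v\|^2/2\sigma^2}\,\mathbb P(\sigma\|\mathbf g\|<\eta)\ge\tfrac12e^{-\|v\|^2/2\sigma^2}$$

for small $\sigma$. Apply Eq. 4 with $I=\|v\|^2/(2\sigma^2)+\ln2$. The lower limit is then at least $2c\rho/\|v\|^2$. Take the supremum over $c$ and $v$. ∎

### A.2 Proof of Proposition 1

Apply Lemma 1 with $\Delta=\mathbb R$ and $G(t)=(t-1)_+$. Here $\kappa(G)=1/2$, attained at $t=2$. Therefore

$$\sigma\psi(1/\sigma)=\mathrm{EVaR}_\gamma(G(\sigma g))\sim\rho\sigma^2/2.$$

For $X\ge0$ we have $\mathbb EX\le\mathrm{CVaR}_\gamma(X)\le\mathbb EX/\gamma$. So the mean and CVaR both have $\psi(a)=e^{-(1+o(1))a^2/2}$, which gives index $\infty$.

For $0<q<\infty$, put $\beta=(q+1)/2$ and

$$h(p)=\Big(1+\frac{\ln(1/p)}{\beta+1}\Big)^{-\beta},\qquad h(0)=0.$$

This function increases to $h(1)=1$. It is concave, because $h''(p)$ has the sign of $\frac{\beta+1}{\beta+1+\ln(1/p)}-1\le0$.

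The Choquet integral with respect to a concave distortion $h\circ\mathbb P$ is coherent [Denneberg, 1994]. For $X\ge0$ it equals $\int_0^\infty h(\mathbb P(X>t))\,dt$. It dominates the mean since $h(p)\ge p$, and it is finite on sub-Gaussian variables since $2\beta>1$. Finally, $h(\mathbb P(g>t))\sim C_\beta t^{-2\beta}$, so $\psi(a)\sim C_\beta a^{-q}/q$. ∎

### A.3 Proof of Theorem 1

**Step 1: the inner supremum.** The function $\Phi(a,t)=\mathcal R(\ell(a-tg))$ is finite and convex on $\mathbb R^2$, hence continuous. It is non-increasing in $a$. It is even in $t$, and therefore non-decreasing in $|t|$.

In Eq. 2, the variable $y_i\langle w,x_i+\delta\rangle$ is normal, with mean at least $r_i(w)$ and standard deviation at most $\sigma\|w\|$. Both extremes can be attained together. So for $\|u\|=1$ and $s\ge0$,

$$F_\sigma(su)=\frac1N\sum_i\phi(s,r_i(u)),\qquad\phi(s,r):=\Phi(sr,s\sigma).$$

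By $\Phi(a,t)\ge\Phi(a,0)$ and Eq. 1,

$$\phi(s,r)\ge\max\{\ell(sr),\ s\sigma\psi(r/\sigma)\}. \tag{5}$$

Thus $F_\sigma(su)\ge s\sigma\psi(\max_i\|x_i\|/\sigma)$. The objective is continuous and coercive, so minimisers exist.

For fixed $s$, we have $F_\sigma(su_{\rm SVM})\le\Phi(sm^*,s\sigma)\to\ell(sm^*)$. Since $s$ is arbitrary, $\min F_\sigma\to0$. Write $w_\sigma=s_\sigma v_\sigma$ with $\|v_\sigma\|=1$. Eq. 5 gives

$$\ell(s_\sigma m(v_\sigma))\le N\min F_\sigma\to0. \tag{6}$$

Hence $s_\sigma\to\infty$, and $m(v_\sigma)>0$ for small $\sigma$.

**Step 2: upper bound for $q<\infty$.** Put

$$b=\sigma\psi(1/\sigma),\qquad\Lambda=\ln(1/b),\qquad P(u)=\frac1N\sum_ir_i(u)^{-q},\qquad V=\frac{P(u_q)}{m(u_q)}.$$

Then $b\to0$, and $\sigma\psi(r/\sigma)/b\to r^{-q}$ for every $r>0$. By definition, $u_q$ is the unique minimiser of $P/m$ among unit vectors with $m>0$.

For $0<\eta<r$ and all $t$, Eq. 1 gives

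$$\ell(s(r-t))\le e^{-s(r-\eta)}+\tfrac2\eta\big(t-\tfrac\eta2\big)_++s(t-r)_+.$$

The first term suffices when $t\le\eta$. When $t>\eta$, the second term exceeds $\ln2$. Substituting $t=\sigma g$ and applying $\mathcal R$ gives

$$\phi(s,r)\le e^{-s(r-\eta)}+\tfrac{2\sigma}\eta\psi\big(\tfrac\eta{2\sigma}\big)+s\sigma\psi(r/\sigma).$$

Take $u=u_q$, fix $\eta<m(u_q)$, and set $s=\Lambda/(m(u_q)-\eta)$. For each $r=r_i(u_q)$, the first two terms are $O(b)$. Letting $\sigma\to0$ and then $\eta\to0$ yields

$$\limsup\frac{\min F_\sigma}{b\Lambda}\le V. \tag{7}$$

**Step 3: lower bound for $q<\infty$.** Eqs. 1, 6 and 7 give $e^{-s_\sigma m(v_\sigma)}=O(b\Lambda)$. Therefore $s_\sigma m(v_\sigma)\ge(1-o(1))\Lambda$.

Suppose $v_\sigma\to v$ along a subsequence, so that $m(v)\ge0$. For $\eta>0$ we eventually have $r_i(v_\sigma)\le r_i(v)+\eta$ for all $i$. By Eq. 5 and the monotonicity of $\psi$, along this subsequence

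$$V\ge\liminf\frac{F_\sigma(w_\sigma)}{b\Lambda}\ge\frac{1}{m(v)+\eta}\cdot\frac1N\sum_i(r_i(v)+\eta)^{-q}.$$

Letting $\eta\to0$ shows that $m(v)>0$ and $P(v)/m(v)\le V$. Hence $v=u_q$. By compactness, $v_\sigma\to u_q$ and $\min F_\sigma\sim Vb\Lambda$.

For EVaR, Proposition 1 gives $b\Lambda\sim\rho\sigma^2\ln(1/\sigma)$, and $V=1/(m(\hat u)H(\hat u))$.

**Step 4: the case $q=\infty$.** Suppose that $m(v_\sigma)\le r$ along a subsequence, for some $0<r<m^*$. Put $h=(m^*-r)/3$. If $sh\ge\ln2$, then for all $t$,

$$\ell(s(m^*-t))\le2e^{-sh}\,\ell(s(r-t))+s(t-r-h)_+. \tag{8}$$

This follows from Eq. 1 in three cases:

- If $t\le r$, the left side is at most $e^{-3sh}e^{-s(r-t)}\le2e^{-3sh}\ell(s(r-t))$.
- If $r<t\le r+2h$, it is at most $e^{-sh}$, while $\ell(s(r-t))\ge1/2$.
- If $t>r+2h$, it is at most $\ln2+s(t-r-2h)\le s(t-r-h)$.

Apply $\mathcal R$ to Eq. 8 with $t=\sigma g$ and $s=s_\sigma$, and use Eq. 5:

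$$\phi(s_\sigma,m^*)\le\Big(2e^{-s_\sigma h}+\frac{\psi((r+h)/\sigma)}{\psi(r/\sigma)}\Big)\phi(s_\sigma,r)=o(1)\,\phi(s_\sigma,r).$$

But optimality gives

$$0<\phi(s_\sigma,r)/N\le F_\sigma(w_\sigma)\le F_\sigma(s_\sigma u_{\rm SVM})\le\phi(s_\sigma,m^*),$$

a contradiction. So $m(v_\sigma)\to m^*$, and uniqueness gives $v_\sigma\to u_{\rm SVM}$. ∎

### A.4 Proof of Proposition 2

We use the standard first-order argument for bargaining solutions. Let $v$ be a unit vector with $m(v)>0$, and put $a=m(v)/m(u_q)$ and $b=H_q(v)/H_q(u_q)$. Concavity and optimality along $(1-t)u_q+tv$ give

$$(1-t+ta)(1-t+tb)^q\le1\qquad(0\le t\le1).$$

Differentiating at $t=0$ gives $a+qb\le1+q$. Both bounds follow, since $a,b>0$.

For sharpness, fix $\omega\in(0,\pi/2]$. Take all labels positive, $x_1=(0,N^{-1/2})$, and $x_2=\dots=x_N=(\sin\omega,-\cos\omega)$. The separating unit vectors are $(\cos\varphi,\sin\varphi)$ with $0<\varphi<\omega$. For these,

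$$\sqrt N\,m=\min\{\sin\varphi,\ \sqrt N\sin(\omega-\varphi)\},\qquad H=\frac{N}{\sqrt N/\sin\varphi+(N-1)/\sin(\omega-\varphi)}.$$

The two expressions are bounded by $\sin\varphi$ and $\frac N{N-1}\sin(\omega-\varphi)$. They converge to $\sin\varphi$ and $\sin(\omega-\varphi)$, locally uniformly on $(0,\omega)$.

It follows that the angles of $u_{\rm SVM}$, $u_{\rm DWD}$ and $\hat u$ tend to $\omega$, $0$ and $\omega/2$. Moreover, both $m(\hat u)/m^*$ and $H(\hat u)/H^*$ tend to $\sin(\omega/2)/\sin\omega$. This tends to $1/2$ as $\omega\to0$. The example in Section 4.1 is the case $\omega=\pi/2$. ∎

## B Proofs for Section 4.2

### B.1 Proof of Theorem 2

**Optimality conditions.** Put $z_i=y_ix_i$. On the cone $\{m>0\}$ define

$$J(w)=\|w\|^2-\ln m(w)-\ln H(w).$$

This function is $2$-strongly convex. For unit $u$, we have $J(su)=s^2-2\ln s-\ln(m(u)H(u))$, which is smallest at $s=1$. So $\hat u$ is the minimiser of $J$.

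Write $r_i=r_i(\hat u)\in(0,1]$. The condition $0\in\partial J(\hat u)$ reads

$$2\hat u=\sum_ic_iz_i,\qquad c_i=\frac{\alpha_i+\beta_i}{r_i},\qquad\beta_i=\frac{H(\hat u)}{Nr_i}. \tag{9}$$

Here $\alpha$ is a probability vector supported on $\arg\min_ir_i$. The vector $\beta$ is also a probability vector.

**A leave-one-out error has a large coefficient.** Let $E$ be the set counted in the theorem. We claim that

$$c_i\ge r_i/2\qquad(i\in E). \tag{10}$$

Put $a=\alpha_i+\beta_i$. The claim is $r_i^2\le2a$, so we may assume $a\le1/2$. Let $u'=\hat u^{(i)}$ and $t=-\langle z_i,u'\rangle/r_i\ge0$, and set

$$p_\alpha=\sum_{j\ne i}\frac{\alpha_jz_j}{r_j},\qquad p_\beta=\sum_{j\ne i}\frac{\beta_jz_j}{r_j},\qquad\xi=2\hat u-\frac{p_\alpha}{1-\alpha_i}-\frac{p_\beta}{1-\beta_i}.$$

Since $\alpha_i<1$, deleting example $i$ does not change the minimum margin of $\hat u$. Hence $\xi$ is a subgradient at $\hat u$ of the function $J$ for the reduced sample, whose minimiser is $u'$.

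We have $\langle\xi,\hat u\rangle=2-1-1=0$. Because $u'$ separates the reduced sample, $\langle p_\alpha,u'\rangle$ and $\langle p_\beta,u'\rangle$ are non-negative. By Eq. 9 their sum is $2\langle\hat u,u'\rangle+at$. Strong convexity now gives

$$2\|\hat u-u'\|^2\le\langle\xi,\hat u-u'\rangle\le\frac{2\langle\hat u,u'\rangle+at}{1-a}-2\langle\hat u,u'\rangle\le\frac{a(2+t)}{1-a}\le4a(1+t).$$

On the other hand, $\|\hat u-u'\|\ge\langle\hat u-u',z_i\rangle=r_i(1+t)$. Thus $r_i^2(1+t)\le2a$, which proves Eq. 10.

**Counting.** For any unit vector $v$ that separates the sample, Eq. 9 gives

$$\sum_{i\in E}c_i\,r_i(v)\le2\langle\hat u,v\rangle\le2. \tag{11}$$

By Eq. 10 and Proposition 2, $c_i\ge m^*/4$ on $E$. Taking $v=u_{\rm SVM}$ gives $|E|\le8/(m^*)^2$.

For the second bound, put $T=N/H^*$. Eq. 9 gives $c_i\ge H(\hat u)/(Nr_i^2)$. Multiplying by the square of Eq. 10 and using Proposition 2,

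$$c_i^3\ge\frac{H(\hat u)}{4N}\ge\frac1{8T}\qquad(i\in E).$$

Take $v=u_{\rm DWD}$, so that $\sum_i1/r_i(v)=T$. Eq. 11 gives $\sum_{i\in E}r_i(v)\le4T^{1/3}$. By the Cauchy–Schwarz inequality,

$$|E|^2\le\sum_{i\in E}r_i(v)\ \sum_{i\in E}\frac1{r_i(v)}\le4T^{4/3}.\qquad∎$$

### B.2 Proof of Corollary 1

By exchangeability, the expected error after $N$ examples equals $\mathbb E|E|/(N+1)$, with $E$ computed on $N+1$ examples. On $\mathfrak D_{\rm hard}(\nu)$ we have $m^*\ge\nu$. On $\mathfrak D_{\rm inv}(A)$ we have $(N+1)/H^*\le\sum_i1/r_i(v)$, whose expectation is at most $(N+1)A$. Theorem 2 and Jensen's inequality give the upper bounds.

The lower bounds use the rare-point construction of Ehrenfeucht *et al.* [1989]. Let $e_0,\dots,e_k$ be orthonormal, with $1\le k\le N$. Give each of $e_1,\dots,e_k$ probability $1/(2N)$ and a fixed label $y_j$, drawn in advance uniformly and independently. Give $e_0$ the remaining mass and label $+1$.

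Each $e_j$ with $j\ge1$ is absent from the sample with probability at least $1/2$, and is then misclassified with probability at least $1/2$. So for every rule, some labelling has expected error at least $k/(8N)$.

The unit vector $v=e_0/\sqrt2+\sum_{j\ge1}y_je_j/\sqrt{2k}$ has margin at least $1/\sqrt{2k}$. Its expected inverse margin is at most $\sqrt2+k^{3/2}/(\sqrt2N)$.

For the first class, take $k=\lfloor1/(2\nu^2)\rfloor\ge1/(4\nu^2)$. For the second, take $k=\lfloor(AN/\sqrt2)^{2/3}\rfloor\ge(AN)^{2/3}/4$, and note that $\sqrt2+A/2\le A$. In both cases $1\le k\le N$ on the stated ranges. ∎

## C Proofs for Section 4.3

### C.1 Proof of Theorem 3

Write a parameter as $s^{1/L}\theta$ with $\|\theta\|=1$, so that its output is $sf_\theta$. With $M=M_\theta(x,y)$,

$$s(-M)_+\le\ell(sM)\le\mathcal L(sf_\theta(x),y)\le\min\{Ke^{-sM},\ \ln K+s(-M)_+\}. \tag{12}$$

Put $\Lambda=\ln(1/\sigma^2)$ and $D(\theta)=\lambda+\rho\bar\kappa(\theta)$. Let $V$ be the infimum of $D/m$ over unit $\theta$ with $m(\theta)>0$. For such $\theta$, each $G_{\theta,i}$ vanishes near $0$ and grows at most linearly, so $V<\infty$.

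**Existence.** The objective is continuous, by Eq. 3, the Lipschitz property of $\mathcal L$, and the bound $|\mathcal R(X)-\mathcal R(X')|\le\mathcal R(|X-X'|)$. By Eq. 12 it is at least

$$s\Big(\lambda\sigma^2+\frac1N\sum_i\mathbb EG_{\theta,i}(\delta_\sigma)\Big).$$

The bracket is continuous in $\theta$. It is positive on the sphere, since $D(\theta)>0$ means that either $\lambda>0$ or some $G_{\theta,i}$ is positive on a nonempty open subset of $\Delta$. So the objective is coercive and attains its minimum.

**Upper bound.** Fix a unit $\theta$ and $0<m'<m(\theta)$. Choose $\eta>0$ so that $M_\theta(x_i+\delta,y_i)\ge m'$ for all $i$ whenever $\|\delta\|<\eta$. By Eq. 12,

$$\mathcal L(sf_\theta(x_i+\delta),y_i)\le Ke^{-sm'}+(\ln K)\,\mathbf 1\{\|\delta\|\ge\eta\}+sG_{\theta,i}(\delta).$$

Take $s=\Lambda/m'$ and apply Lemma 1(a) to the last two terms. The first two terms contribute $O(\sigma^2)$, so $\limsup\min F_\sigma^{\rm net}/(\sigma^2\Lambda)\le D(\theta)/m'$. Optimising over $m'$ and $\theta$ gives

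$$\limsup\frac{\min F^{\rm net}_\sigma}{\sigma^2\Lambda}\le V. \tag{13}$$

In particular, minimisers are nonzero for small $\sigma$.

**Lower bound.** Let $s_\sigma^{1/L}\theta_\sigma$ be minimisers, with unit $\theta_\sigma\to\theta$ along a subsequence. Fix $\eta>0$ and an index $i$ attaining $m(\theta)$. By Eq. 3, for small $\sigma$ we have $M_{\theta_\sigma}(x_i+\delta_\sigma,y_i)\le m(\theta)+\eta$ with probability at least $1/2$. Since EVaR dominates the mean,

$$\ell\big(s_\sigma(m(\theta)+\eta)\big)\le2N\min F^{\rm net}_\sigma=O(\sigma^2\Lambda).$$

Hence $m(\theta)+\eta>0$ and $s_\sigma\ge(1-o(1))\Lambda/(m(\theta)+\eta)$.

By Eq. 3, $G_{\theta_\sigma,i}\to G_{\theta,i}$ locally uniformly. The lower bound in Eq. 12, Lemma 1(b) and Eq. 13 therefore give

$$V\ge\frac{D(\theta)}{m(\theta)+\eta}.$$

This holds for every $\eta>0$, and $D(\theta)>0$. So $m(\theta)>0$ and $D(\theta)/m(\theta)=V$, as required.

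For CVaR and the mean, Lemma 1 holds with $\rho$ replaced by $0$. Part (b) is then trivial, and part (a) follows from $\mathbb EG(\delta_\sigma)/\gamma=o(\sigma^2)$. The same proof applies with $D=\lambda$. ∎

### C.2 Proof of Corollary 2

Take $K=2$ and $f_w(x)=(\langle w,x\rangle,0)$. Then $G_{w,i}(\delta)=(-r_i(w)-y_i\langle w,\delta\rangle)_+$, so $\bar\kappa$ is convex and positively homogeneous.

If $r_i(w)>0$, the supremum of $2G_{w,i}(\delta)/\|\delta\|^2$ over all nonzero $\delta\in\mathbb R^d$ equals $\|w\|^2/(2r_i(w))$. It is attained at the reflection $\delta=-2y_ir_i(w)w/\|w\|^2$. Since $\Delta$ is open, the hypothesis gives

$$\bar\kappa(w)=\frac{\|w\|^2}{2H(w)}\qquad\text{for }w\text{ near }\hat w:=\hat u/m(\hat u).$$

On the convex set $\{m\ge1\}$,

$$\frac{\|w\|^2}{2H(w)}\ge\frac{\|w\|^2}{2m(w)H(w)}\ge\frac1{2m(\hat u)H(\hat u)},$$

with equality throughout only at $\hat w$. Thus $\hat w$ is a strict local minimiser of $\bar\kappa$ on this set. By convexity it is the unique global minimiser, and the minimum is positive.

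If a unit vector $u$ had $\bar\kappa(u)=0$, then $m(u)>0$, because $\Delta$ is a neighbourhood of $0$. The point $u/m(u)$ would then contradict the positivity of the minimum. So Theorem 3 applies with $\lambda=0$, and its unique maximiser is $\hat u$. ∎

## D Proof of Theorem 4

Let $e_1,e_2,e_3,f_1,\dots,f_{N^2}$ be orthonormal. We specify the law of $z=yx$, and take $y$ to be an independent uniform sign. A *bulk point* is $(e_1+f_j)/2$, with $j$ uniform. The unit vector $v=(e_1+2e_2)/\sqrt5$ gives every bulk point margin $1/\sqrt{20}$.

Write $w_1=\langle w,e_1\rangle$ and $w_2=\langle w,e_2\rangle$. Both parts use the following observation. If $w$ lies in the span of the sample and $w_1<0$, then every unseen bulk point has margin $w_1/2<0$. The unseen bulk points form a fraction at least $1-1/N$ of all bulk points.

**(a)** Let $z$ equal each of

$$z_\pm=\frac{e_2-e_1}{2N}\pm\frac{e_3}2$$

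with probability $k/N$, and let it be a bulk point otherwise. The margin of $z_\pm$ under $v$ is $1/(\sqrt{20}N)$. So the expected inverse margin is at most $\sqrt{20}(1+2k)$.

With probability at least $1-2e^{-k}$, the sample contains both $z_+$ and $z_-$. Assume that it does. Let $w$ minimise $\|w\|$ subject to $\langle w,z_i\rangle\ge1$ for all $i$, so that $w$ is a positive multiple of $u_{\rm SVM}$. Then $w$ is a non-negative combination of sample points whose constraints are tight. Every point of the support satisfies $\langle z,e_1+e_2\rangle=\sum_j\langle z,f_j\rangle$, and hence

$$w_1+w_2=\sum_j\langle w,f_j\rangle.$$

Suppose $w_1\ge0$. Each nonzero term on the right comes from a tight bulk constraint, so it equals $2-w_1\le2$. There are at most $N-2$ such terms, so $w_2\le2(N-2)$. But averaging the constraints for $z_+$ and $z_-$ gives $w_2-w_1\ge2N$, a contradiction.

Thus $w_1<0$, and the expected error is at least

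$$(1-2e^{-k})\Big(1-\frac{2k}N\Big)\Big(1-\frac1N\Big)\ge1-2e^{-k}-\frac{2k+1}N.$$

**(b)** Let $z$ be a bulk point with probability $p=N^{-2/3}/16$, and let $z=(e_2-e_1)/2$ otherwise. All margins under $v$ equal $1/\sqrt{20}$.

Put $w=u_{\rm DWD}$, $r_i=r_i(w)$ and $T=\sum_i1/r_i$. Comparison with $v$ gives $T\le\sqrt{20}N$. The Lagrange condition is

$$Tw=\sum_i\frac{z_i}{r_i^2}, \tag{14}$$

where the multiplier $T$ is found by taking the inner product with $w$.

Let $n$ be the number of bulk examples in the sample, and suppose $w_1\ge0$. For a bulk example $z_i=(e_1+f_j)/2$, Eq. 14 gives

$$r_i\ge\tfrac12\langle w,f_j\rangle\ge\frac1{4Tr_i^2},\qquad\text{so}\qquad r_i^{-2}\le(4T)^{2/3}\le7N^{2/3}.$$

The $e_1$-coordinate of Eq. 14 then gives

$$7nN^{2/3}\ge\sum_{\rm bulk}r_i^{-2}\ge\sum_{\rm other}r_i^{-2}\ge N-n,$$

so $n\ge N^{1/3}/8$. Since $\mathbb En=N^{1/3}/16$, Markov's inequality shows that this has probability at most $1/2$.

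Therefore $w_1<0$ with probability at least $1/2$, and the expected error is at least $\frac p2(1-1/N)\ge N^{-2/3}/64$. ∎
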